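# Comparing k-Cardinality Tree Relaxations Without Flows

Claude

*Autonomous unpublished manuscript*

The k-Cardinality Tree problem asks for a cheapest tree with exactly $k$ edges in an edge-weighted undirected graph. Chimani, Kandyba, Ljubić, and Mutzel proved that the LP-relaxation of their directed cut formulation projects exactly onto the relaxation based on generalized subtour elimination. Their proof builds an auxiliary transportation network and applies Gale's feasibility theorem.

This paper gives a short, self-contained proof of the same equality, for every graph and every $k$. We temporarily allow negative values on the arcs leaving the root. Then every fractional orientation of a feasible undirected solution satisfies all cut constraints. An exchange on one triangle, adapted from Hajek's work on load balancing, shows that the orientation with the smallest sum of squared root values has no negative value. The same argument shows that the asymmetry constraints used by Chimani et al. leave the projection unchanged.

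Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory—*Network problems*; G.1.6 [**Numerical Analysis**]: Optimization—*Integer programming*

General Terms: Theory

Additional Key Words and Phrases: k-Cardinality tree, LP-relaxation, directed cuts, subtour elimination, fractional orientation

## 1. INTRODUCTION

An instance of the *k-Cardinality Tree problem* (KCT) consists of a finite simple undirected graph $G=(V,E)$, weights $w:E\to\mathbb R$, and a positive integer $k$. The task is to choose a lightest subtree of $G$ among those having $k$ edges.

Fischetti et al. [1994] showed that the problem is NP-hard and described it by an integer linear program with generalized subtour elimination constraints (GSEC). Chimani et al. [2009] based a Branch-and-Cut algorithm on a formulation with directed cuts (DCUT). Further inequalities for a directed model were given by Simonetti et al. [2013].

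The main theorem of Chimani et al. [2009, Theorem 3.1] says that GSEC and DCUT have the same LP-relaxation up to projection. The difficulty lies in directing a fractional undirected solution. They settle this with the supply-demand theorem of Gale [1957], following the treatment of Steiner trees by Goemans and Myung [1993]. We know of no other published proof for the KCT.

Here we prove the theorem from one counting identity and one local exchange. The only outside fact we use is that a continuous function attains its minimum on a nonempty compact set. The identity already occurs in the original proof, and balancing by local exchanges under a convex cost is taken from Hajek [1990]. Our contribution is to combine them by giving the root arcs arbitrary signs, which makes the network, the feasibility theorem, and the case analysis unnecessary.

Section 2 recalls the two relaxations. Section 3 contains the proof and compares it with the earlier arguments. In Section 4 we apply it to the asymmetry constraints.

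## 2. THE TWO FORMULATIONS

For a vector $x$ and a set $B$ of indices, $x(B)$ is the sum of the entries indexed by $B$. For $S\subseteq V$, the set of edges with both ends in $S$ is $E(S)$. Both formulations have a variable $y_v$ for each $v\in V$.

### 2.1 Directed Cuts (DCUT)

Let $A$ contain the arcs $(u,v)$ and $(v,u)$ for every $\{u,v\}\in E$. Add a root $r\notin V$ and the *root arcs* $A_r=\{(r,v)\mid v\in V\}$. For $S\subseteq V$, let $\delta^-(S)$ consist of all arcs, root arcs included, with head in $S$ and tail outside $S$. In particular, $\delta^-(V)=A_r$. We write $\delta^-(v)$ for $\delta^-(\{v\})$.

The polytope $\mathcal P_D$ consists of all $(x,y)\in[0,1]^{A\cup A_r}\times[0,1]^V$ with

$$
\begin{aligned}
x(A)&=k, &&&&(1)\\
y(V)&=k+1, &&&&(2)\\
x(A_r)&=1, &&&&(3)\\
x(\delta^-(S))&\ge y_t &&\forall S\subseteq V,\ \forall t\in S. &&(4)
\end{aligned}
$$

### 2.2 Generalized Subtour Elimination (GSEC)

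The polytope $\mathcal P_G$ consists of all $(z,y)\in[0,1]^E\times[0,1]^V$ with

$$
\begin{aligned}
z(E)&=k, &&&&(5)\\
y(V)&=k+1, &&&&(6)\\
y(S)-z(E(S))&\ge y_t &&\forall S\subseteq V,\ \forall t\in S. &&(7)
\end{aligned}
$$

Usually (7) is imposed only for $|S|\ge2$. For $|S|=1$ it reads $y_t\ge y_t$, so the polytope is the same.

The projection $\operatorname{proj}_z$ maps $(x,y)$ to $(z,y)$, where $z_{\{u,v\}}=x_{uv}+x_{vu}$. Under this map, both formulations minimize $\sum_{e\in E}w(e)z_e$.

## 3. POLYHEDRAL COMPARISON

### 3.1 Lifts with Signed Root Arcs

We call $x\in\mathbb R^{A\cup A_r}$ a *lift* of $(z,y)$ if it has the following properties:

(L1) $x_{uv},x_{vu}\ge0$ and $x_{uv}+x_{vu}=z_{\{u,v\}}$ for all $\{u,v\}\in E$, and

(L2) $x(\delta^-(v))=y_v$ for all $v\in V$.

A lift may be negative on root arcs. Summing (L2) over $v\in S$ counts the arcs of $\delta^-(S)$ and both arcs of each edge in $E(S)$. This gives the following identity.

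**Observation 3.1.** *Every lift $x$ of $(z,y)$ satisfies*

$$
x(\delta^-(S))=y(S)-z(E(S))\qquad\forall S\subseteq V. \tag{8}
$$

*Thus, for a lift, (4) and (7) are the same inequalities.*

### 3.2 Equivalence of DCUT and GSEC

**THEOREM 3.2** [Chimani et al. 2009]. *For every graph $G$ and every positive integer $k$,*

$$
\mathcal P_G=\operatorname{proj}_z(\mathcal P_D).
$$

PROOF. We treat the two inclusions in turn.

$\operatorname{proj}_z(\mathcal P_D)\subseteq\mathcal P_G$: Let $(x,y)\in\mathcal P_D$ have projection $(z,y)$. By (4), $x(\delta^-(v))\ge y_v$ for each $v\in V$. By (1)–(3), both sides sum to $k+1$ over $V$, so equality holds throughout and $x$ is a lift. Hence (1), (2), and (4) give (5), (6), and (7). Taking $S=\{u,v\}$ and $t=v$ in (7) yields $0\le z_{\{u,v\}}\le y_u\le1$ for every edge.

$\mathcal P_G\subseteq\operatorname{proj}_z(\mathcal P_D)$: Let $(z,y)\in\mathcal P_G$. Together with $y$, every lift satisfies (1)–(4). Indeed, (1), (2), and (4) are (5), (6), and (7), while (3) is (8) for $S=V$. It therefore suffices to find a lift $x\ge0$, since (L2) then also gives $x\le1$.

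To obtain a lift, we may split each $z_e$ arbitrarily into two nonnegative parts, and (L2) then determines the root values. So the lifts form a nonempty compact set. Choose a lift $x$ minimizing

$$
\sum_{v\in V}x_{rv}^2,
$$

and suppose that $S:=\{v\in V\mid x_{rv}<0\}$ is nonempty.

By (4) we have $x(\delta^-(S))\ge0$, although the root arcs in this cut are negative. Hence the cut contains an arc $(u,v)\in A$ with $x_{uv}>0$. As $u\notin S$ and $v\in S$, we have $x_{ru}\ge0>x_{rv}$.

Take $0<\varepsilon<\min\{x_{uv},\,x_{ru}-x_{rv}\}$. Subtract $\varepsilon$ along the path $r\to u\to v$ and add $\varepsilon$ along the path $r\to v\to u$. Each path enters $u$ once, enters $v$ once, and uses the edge $\{u,v\}$ once, so the result is again a lift. But the sum of squares changes by

$$
(x_{ru}-\varepsilon)^2+(x_{rv}+\varepsilon)^2-x_{ru}^2-x_{rv}^2
=2\varepsilon\bigl(\varepsilon-(x_{ru}-x_{rv})\bigr)<0,
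$$

contrary to the choice of $x$. Thus $S=\emptyset$ and $x\ge0$. □

### 3.3 Relation to Earlier Arguments

*Transportation networks.* Our first inclusion is essentially that of Chimani et al. [2009], with the needed half of their Lemma 2.2 reproved in place. For the second inclusion, they construct a bipartite network on $E\cup\{r\}\cup V$ with supplies and demands. They then check Gale's condition, distinguishing the sets that contain $r$ from those that do not. The existence of the orientation is left to Gale's theorem, a form of the max-flow min-cut theorem. The exchange above replaces the reduction as well as that theorem.

*Path reversal.* Another route would be the orientation theorem of Hakimi [1965]; see also Frank and Gyárfás [1978]. For nonnegative integers $g_v$, it says that a multigraph has an orientation with in-degrees at most $g_v$ if and only if every node set $S$ spans at most $g(S)$ edges. Its usual proof reverses directed paths and examines a reachability set when no suitable path exists. To apply it here, one must also scale rational points to multigraphs and then pass to real points, or else redo the proof with real weights. Our proof handles real values directly, reorients part of a single edge, and reads $S$ off the signs.

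*Load balancing.* The closest earlier idea is that of Hajek [1990]. In an assignment minimizing a strictly convex cost of the loads, no load can be shifted to a less loaded location. Anantharam and Salez [2016] describe the graph version, including its level sets and base loads. In that language, $-x_{rv}$ is the load of $v$ with base load $-y_v$, and our exchange is Hajek's local adjustment. We claim no novelty for this step. The gain comes from identifying the loads with the root variables. Constraints (1)–(4) then hold before any balancing is done, the root needs no separate case, and the cut constraint of $S$ itself supplies the arc for the exchange.

## 4. APPLICABILITY TO ASYMMETRY CONSTRAINTS

This section is not needed for Theorem 3.2. Number the nodes as $V=\{1,\dots,n\}$. To exclude different rootings of the same tree, Chimani et al. [2009] use the *asymmetry constraints* of Ljubić [2004]:

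$$
x_{rj}\le1-y_i\qquad\forall i,j\in V,\ i<j. \tag{9}
$$

Shifting the squares in our proof shows that these constraints do not change the bound of the full LP-relaxation.

**THEOREM 4.1.** *For every numbering of $V$, each point of $\mathcal P_G$ is the projection of a point of $\mathcal P_D$ that satisfies (9).*

PROOF. Let $(z,y)\in\mathcal P_G$. Put $m_0:=0$, $m_j:=\max\{y_1,\dots,y_j\}$, and $b_j:=m_j-m_{j-1}\ge0$. Every nonempty $S\subseteq V$ contains a node $t$ with $b(S)\le y_t$. This is clear if $b(S)=0$. Otherwise the largest $t\in S$ with $b_t>0$ satisfies $b(S)\le m_t=y_t$.

Choose a lift $x$ minimizing $\sum_{v\in V}(x_{rv}-b_v)^2$. Like every lift, it satisfies (1)–(4). Suppose that $S:=\{v\in V\mid x_{rv}<b_v\}$ is nonempty. The root arcs entering $S$ carry less than $b(S)$, whereas $x(\delta^-(S))\ge b(S)$ by (4). So some arc $(u,v)\in A$ entering $S$ has $x_{uv}>0$, and $x_{ru}-b_u\ge0>x_{rv}-b_v$. For small $\varepsilon$, the exchange from Theorem 3.2 decreases the shifted sum of squares, a contradiction.

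Hence $x_{rv}\ge b_v\ge0$ for all $v$, and $(x,y)\in\mathcal P_D$ as before. For $i<j$, constraint (3) gives

$$
x_{rj}\le1-\sum_{\ell\le i}x_{r\ell}\le1-\sum_{\ell\le i}b_\ell=1-m_i\le1-y_i. \qquad\square
$$

## 5. CONCLUSION

Once the root arcs may take either sign, the directed cut constraints and the generalized subtour elimination constraints coincide. Equality of the two relaxations then reduces to removing negative root values, and a least-squares choice of the lift does so. After a shift, the same choice also satisfies the asymmetry constraints.
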